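# Flat Barriers and One-Step Geodesic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study self-concordant barriers, of class $C^2$ with locally Lipschitz Hessian, whose Hessian metric is flat. We construct one, with geodesics in closed form, on every polytope that has the normal fan of a perfectly centered polytope. From a suitable starting point, a single steepest descent geodesic then tends to the optimum of any given linear objective. Conversely, if the barrier is tame, that is, definable in an o-minimal structure, no other bounded convex region has these two properties. For tame barriers, flatness alone forces a perfectly centered combinatorial type, and we determine the infimum of the barrier parameter for each type.

Mathematics Subject Classification: 90C51, 90C05, 53C21, 52B11
Key words: geodesic descent, self-concordant barriers, flat Hessian metrics, perfectly centered polytopes.

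## 1 Introduction

Interior point methods treat the problem

$$\min\ f(x)=\langle c,x\rangle \quad\text{s.t.}\quad x\in\overline\Omega, \tag{1}$$

where $\Omega\subset R^n$ is bounded, open and convex, by putting a Riemannian metric on $\Omega$. This is usually the Hessian of a barrier. Dikin's direction, for instance, is $-\operatorname{grad}f$ for the Hessian metric of the logarithmic barrier (see [3]). Such metrics are complete, so one may follow their geodesics, as Luenberger [2] proposed for equality constraints, and never leave $\Omega$. The geodesics are seldom known, however, and nothing guarantees that they lead to a solution.

Da Cruz Neto, de Lima and Oliveira [1] proved that geodesic descent converges on manifolds of nonnegative curvature when the objective is convex and has a minimizer. Problem (1) was one of their motivations. They pointed to interior point geometries with zero curvature and explicit geodesics, and suggested that under such ideal conditions one iteration should solve the problem. They left open which feasible regions meet these conditions. Already on a triangle, the Hessian metric of the logarithmic barrier is curved.

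We answer this question for Hessian metrics of self-concordant barriers, assuming in the converse direction that the barrier is tame. A polytope with $0$ in its interior is *perfectly centered* if the perpendicular from $0$ to the affine hull of each face meets the relative interior of that face. There are two main results.

- Every polytope that has the normal fan of a perfectly centered polytope carries an explicit self-concordant barrier whose Hessian metric is isometric to Euclidean space (Theorem 4.1). There is a point from which, for every $c$, the value of $f$ along the steepest descent geodesic tends to the optimum of (1). The class includes all polygons, $\ell_1$-balls, permutahedra, base polytopes of strictly submodular functions, and a realization of every combinatorial type in dimension three. The barrier is $C^2$ with locally Lipschitz Hessian, which suffices for interior point theory [5], but it is not $C^3$.

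- For tame barriers there are no other such regions (Theorem 5.1). Tame means definable in an o-minimal structure, which covers barriers built from algebraic functions, exponentials and logarithms. Even without the one-step property, a tame flat barrier forces the combinatorial type of a perfectly centered polytope. This excludes some types in every dimension $n\ge4$, and it shows that our barrier parameters are optimal for each type. Finally, a flat barrier, tame or not, has the one-step property at *every* starting point only on a parallelepiped (Theorem 5.2).

The only bounded regions with a flat barrier that we know of from the literature are parallelepipeds. Karmarkar's projective metric on the simplex is flat, but it comes from a barrier on the cone over the simplex. Explicit geodesics are known for symmetric cones and products [6], [7], and the curvature of Hessian metrics is studied in [8]. Bernig [9] and Vernicos [10] proved that the Hilbert geometry of a polytope is bi-Lipschitz to Euclidean space, and Colbois and Verovic [11] proved the converse. Their results compare barrier metrics with flat metrics up to constants, whereas we require equality. The idea of using logarithmic coordinates on barycentric simplices comes from [10]. Perfectly centered polytopes appear in [13], [14], [15], and the orthogonal simplices into which they split are the orthoschemes of [16].

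Section 2 recalls what we need about barriers, and Section 3 does the same for polytopes. Section 4 constructs the barrier and its geodesic algorithm. Section 5 proves the converse by studying a flat barrier at infinity.

## 2 Preliminaries on barriers

Throughout, $n\ge2$, the set $\Omega\subset R^n$ is nonempty, bounded, open and convex, and $P=\overline\Omega$. Given a function $\varphi$ with positive definite Hessian, we write $|v|_x^2=D^2\varphi(x)[v,v]$.

**Definition 2.1.** A function $\varphi\in C^2(\Omega)$ is a *$\nu$-barrier* if it tends to $+\infty$ at $\partial\Omega$, its Hessian is positive definite and locally Lipschitz, and, for all $x,h,v$,

$$\Big|\frac{d}{dt}|v|^2_{x+th}\Big|\le 2\,|h|_{x+th}\,|v|^2_{x+th}\ \text{ for almost every } t,\qquad |d\varphi(x)h|\le\sqrt\nu\,|h|_x. \tag{2}$$

For $C^3$ functions this is the self-concordance of Nesterov and Nemirovskii [4]. In general, integrating the first inequality gives the comparison of local norms that Renegar [5] uses as the definition for $C^2$ functions. Put $\sigma_x(v)=\inf\{a>0;\ x\pm v/a\in\Omega\}$. By [5, Sections 2.2 and 2.3],

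$$\sigma_x(v)\le|v|_x\le(4\nu+1)\,\sigma_x(v). \tag{3}$$

The norm $\sigma_x$ is within a factor $2$ of the Finsler norm of the Hilbert geometry of $\Omega$.

**Definition 2.2.** A barrier is *flat* if there is a diffeomorphism $u:\Omega\to R^n$, with locally Lipschitz derivative, such that $Du^TDu=D^2\varphi$.

The regularity of $u$ is automatic for an isometry [18]. The geodesics of a flat barrier are the preimages of straight lines. In particular, the geodesic with $x(0)=x_0$ and $x'(0)=-\operatorname{grad}f(x_0)$ is

$$x(t)=u^{-1}\big(u(x_0)-t\,Du(x_0)^{-T}c\big). \tag{4}$$

We call $x_0$ a *one-step point* if $f(x(t))\to\min_Pf$ as $t\to+\infty$, for every $c$. In that case, the infimum in the first line search of Luenberger's method is the optimal value of (1).

A barrier is *tame* if it is definable in an o-minimal expansion of the real exponential field [19]. The logarithmic, volumetric, universal and entropic barriers of a polytope are all tame. We use only one consequence of tameness: a bounded definable function of one variable has a limit at $+\infty$.

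**Theorem 2.1** *If $\Omega$ carries a barrier that is flat, or whose metric has nonnegative curvature in the sense of Alexandrov, then $P$ is a polytope.*

**Proof.** By (3), the barrier metric is bi-Lipschitz to the Hilbert metric. A Hilbert geometry that is quasi-isometric to a normed space is that of a polytope [11], which settles the flat case. Under nonnegative curvature, Bishop's inequality [20] bounds the volume of balls of radius $R$ by a multiple of $R^n$. Polytopes are the only convex bodies whose Hilbert geometry has this growth [12]. ■

## 3 Perfectly centered polytopes

Let $P$ be a polytope with $0$ in its interior. Choose a point $b_F$ in the relative interior of each nonempty face $F$, with $b_P=0$. A *flag* is a sequence of faces $P=F_0\supset F_1\supset\dots\supset F_n$, where $F_i$ has codimension $i$. Put $d_i=b_{F_i}-b_{F_{i-1}}$. The *chamber* of the flag consists of the vectors

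$$w=\sum_{i=1}^ns_id_i=\sum_{i=1}^n(s_i-s_{i+1})\,b_{F_i},\qquad s_1\ge\dots\ge s_n\ge s_{n+1}=0.$$

The chambers are the cones over the barycentric subdivision. They form a complete simplicial fan, and $P=\{s_1\le1\}$. The faces $F_i$ with $s_i>s_{i+1}$ form the *chain* of $w$. The chain and the numbers $s_i$ depend only on $w$. Hence, for a continuous function $g$ with $g(0)=0$, the formula

$$g[w]=\sum_ig(s_i)\,d_i=\sum_i\big(g(s_i)-g(s_{i+1})\big)\,b_{F_i}$$

defines a continuous map.

For a perfectly centered polytope $Q$, we always take as $b_F$ the foot $p_F$ of the perpendicular from $0$, and we write $q_i$ for $d_i$. We put

$$\rho(Q)=\max_{x\in Q}|x|,\qquad\mu(Q)=\min_{\text{flags},\ i}|q_i|,\qquad\nu(Q)=\rho(Q)^2/\mu(Q)^2 .$$

The next lemma is essentially known [13], [14]. We include its short proof.

**Lemma 3.1** *Let $Q$ be perfectly centered. For every flag, the vectors $q_i$ are pairwise orthogonal, and $q_1,\dots,q_k$ span the space normal to $F_k$. For $w\ne0$, the face on which $\langle w,\cdot\rangle$ is maximal is the smallest face in the chain of $w$.*

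**Proof.** The vector $q_i$ is nonzero, parallel to $F_{i-1}$ and orthogonal to $F_i$. This gives the first two assertions.

For the last one, it suffices to show that $\langle p_F,\cdot\rangle$ is maximal exactly on $F$. We use induction on the dimension. The claim is clear if $F$ is a facet. Otherwise, let $G\supset F$ be a face of one dimension more, and let $E$ be a facet containing $G$. The polytope $E-p_E$ is perfectly centered in its span, and $\langle p_E,\cdot\rangle$ is constant on $E$. By induction, $\langle p_F,\cdot\rangle$ is constant on $F$ and smaller on $G\setminus F$. The faces $G$ generate the tangent cone of $Q$ along $F$, so the claim follows. ■

In particular, the normal cone of a vertex is the union of the chambers whose flags end at that vertex. The following converse will be used in Section 5.

**Lemma 3.2** *Let $L:R^n\to R^n$ be a homeomorphism that is linear on each chamber of $P$. Suppose that $Ld_1,\dots,Ld_n$ are pairwise orthogonal for every flag. Then $Q=L(P)$ is a perfectly centered polytope, with faces $L(F)$ and feet $L(b_F)$.*

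**Proof.** Put $p_F=L(b_F)$ and $q_i=Ld_i$. The hypothesis gives

$$\langle p_F-p_G,p_G\rangle=0\quad\text{whenever } F\subset G. \tag{5}$$

We have $Q=\{N\le1\}$, where $N(w)=\langle p_{F_1},w\rangle/|p_{F_1}|^2$ on the image of each chamber.

Consider two adjacent chambers. If their flags have the same facet, $N$ is given by the same linear function on both. Otherwise their facets $F_1$ and $F_1'$ meet in $F_2$. By (5), $p_{F_1'}=\alpha q_1+\beta q_2$, with

$$\alpha(1-\alpha)|q_1|^2+\beta(1-\beta)|q_2|^2=0.$$

Since $L$ is injective, $p_{F_1'}$ and $p_{F_1}=q_1$ lie on opposite sides of the common wall. Thus $\beta>\alpha$, and the equation forces $\alpha<1=N(p_{F_1'})$. So $N$ is strictly convex across this wall.

A continuous piecewise linear function on a complete fan is convex if it is convex across every wall. Hence $Q$ is a convex polytope. Its boundary is tiled by the images of the facets of $P$, and adjacent tiles are not coplanar, so these images are its facets. Taking intersections, the faces of $Q$ are the sets $L(F)$. The point $p_F$ lies in the relative interior of $L(F)$, and by (5) it is the foot of the perpendicular. ■

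We call a polytope *centerable* if, for some inner product on $R^n$, it has the normal fan of a perfectly centered polytope.

**Examples.**

1. Every polygon is centerable. The polygon with the same outer normals, circumscribed about the unit circle, is perfectly centered.
2. A full-dimensional convex hull of an orbit of a finite reflection group is perfectly centered. The stabilizer of a face is transitive on its vertices, so their centroid is their circumcenter, which is the foot. This covers regular simplices, cubes, $\ell_1$-balls, hypersimplices, parity polytopes and permutahedra.
3. The base polytope of a strictly submodular function has the normal fan of a permutahedron, so it is centerable.
4. Every combinatorial type of $3$-polytope has a realization whose edges are tangent to the unit sphere, with $0$ in its interior (the Koebe–Andreev–Thurston theorem, see [17]). The feet on edges are the points of tangency, and the feet on facets are their incenters. This realization is therefore perfectly centered.

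## 4 A flat barrier and its geodesic algorithm

Let $Q$ be perfectly centered and write $\mu=\mu(Q)$. Let $P=P_0+Q$, where $P_0$ is a polytope containing $0$ whose normal fan is that of $Q$ or a coarsening of it. We allow $P_0=\{0\}$.

Up to translation, every centerable polytope $P$ has this form. Indeed, if $Q$ has the normal fan of $P$, then for small $\varepsilon>0$ the difference of the support functions of $P$ and $\varepsilon Q$ is convex across every wall. It is therefore the support function of a suitable $P_0$.

Let $\pi(x)$ be the point of $P_0$ nearest to $x$, and let $r(x)=x-\pi(x)$. In this section, $s_i$ and $q_i$ refer to the decomposition $r(x)=\sum s_iq_i$ in the chambers of $Q$. Put

$$\gamma(s)=-\log(1-s),\qquad\eta(s)=1-e^{-s},\qquad\psi(s)=\gamma(s)-s,\qquad T_g(x)=\pi(x)+g[r(x)],$$

and define

$$\varphi(x)=\frac1{\mu^2}\Big(\frac{|x|^2}2+\sum_i|q_i|^2\big(\psi(s_i)-\tfrac12s_i^2\big)\Big). \tag{6}$$

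This is well defined and continuous where $s_1<1$, since $\sum|q_i|^2\chi(s_i)=\sum(\chi(s_i)-\chi(s_{i+1}))|p_{F_i}|^2$ whenever $\chi(0)=0$. For $P=Q$ it reduces to $\mu^{-2}\sum|q_i|^2\psi(s_i)$.

**Theorem 4.1** *The function (6) is a tame flat $\nu$-barrier on the interior $\Omega$ of $P$, with $\nu=(\rho(Q)+\max_{P_0}|x|)^2/\mu^2$ and $u=T_\gamma/\mu$. Every $x_0\in P_0$ is a one-step point. Its steepest descent geodesic is $x(t)=T_\eta(x_0-\mu^2tc)$, and*

$$f(x(t))-\min_Pf\le\frac{\rho(Q)^2+(\operatorname{diam}P)^2}{\mu^2t}.$$

*In particular, every centerable polytope has a tame flat barrier with a one-step point, and for $P=Q$ the parameter is $\nu(Q)$.*

**Proof.** *Cells.* For a face $F$ of $Q$, let $F^0$ be the face of $P_0$ on which $\langle p_F,\cdot\rangle$ is maximal. By Lemma 3.1 and the hypothesis on the fans, $R^n$ is covered by the finitely many cells

$$F_k^0+\Big\{\sum_{i\le k}s_iq_i;\ s_1\ge\dots\ge s_k\ge0\Big\},\qquad 0\le k\le n,$$

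indexed by $k$ and by the flags of $Q$. On each cell the two summands are $\pi(x)$ and $r(x)$, and they lie in orthogonal affine subspaces. Fixing $z\in F_k^0$, we have $s_i=\langle q_i,x-z\rangle/|q_i|^2$ for $i\le k$ and $s_i=0$ for $i>k$. The cells of full dimension already cover $R^n$, and we use only these.

If $s_1<1$, then $x\in P_0+\operatorname{int}Q=\Omega$. If $s_1\ge1$, then $\langle p_{F_1},x\rangle=\max_{P_0}\langle p_{F_1},\cdot\rangle+s_1|p_{F_1}|^2$ is at least $\max_P\langle p_{F_1},\cdot\rangle$. Hence $\Omega=\{s_1<1\}$, and $\varphi\to+\infty$ at $\partial\Omega$. Tameness is clear from (6).

*Regularity.* Let $g$ be smooth, with $g(0)=0$ and $g'(0)=1$. On a cell, $T_g(x)=x+\sum(g(s_i)-s_i)q_i$. Therefore

$$DT_g=I+\sum_i\big(g'(s_i)-1\big)\frac{q_iq_i^T}{|q_i|^2}=I+\sum_i\big(g'(s_i)-g'(s_{i+1})\big)\Pi_{F_i}, \tag{7}$$

where $\Pi_F$ is the orthogonal projection onto the space normal to $F$. Only the faces in the chain of $r(x)$ contribute to the last sum. So the formulas for different cells agree on their intersections, and $T_g$ is $C^1$ with locally Lipschitz derivative.

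Differentiating (6) on a cell gives $\mu^2\nabla\varphi=T_{\psi'}$. Since $\psi'(0)=0$ and $\psi''(0)=1$, the function $\varphi$ is $C^2$ with locally Lipschitz Hessian.

*Flatness.* We have $\psi''=(\gamma')^2$. The first form of (7) then shows that $\mu^2D^2\varphi=(DT_\gamma)^2$, and that $DT_\gamma$ is symmetric with $DT_\gamma\ge I$. An increasing $g$ preserves the order of the $s_i$, so $T_g$ preserves cells and $\pi\circ T_g=\pi$. Hence $T_\gamma:\Omega\to R^n$ has inverse $T_\eta$. Thus $u=T_\gamma/\mu$ satisfies Definition 2.2.

*Self-concordance.* On a cell, $\varphi$ is a convex quadratic function plus $-\sum_{i\le k}\kappa_i\log(1-s_i)$, where $\kappa_i=|q_i|^2/\mu^2\ge1$. Write $h_i=ds_i(h)/(1-s_i)$, and define $v_i$ in the same way. Then $|h_i|\le|h|_x$, and

$$|D^3\varphi[h,v,v]|\le2\sum_i\kappa_i|h_i|v_i^2\le2|h|_x|v|_x^2.$$

Every segment splits into finitely many pieces lying in cells, which proves the first inequality in (2). For the second, $\psi'(s)/\gamma'(s)=s$ shows that the dual norm of $d\varphi$ is

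$$\mu^{-1}\big|(DT_\gamma)^{-1}T_{\psi'}(x)\big|=\mu^{-1}\big|(DT_\gamma)^{-1}\pi(x)+r(x)\big|.$$

This is at most $\sqrt\nu$, since $r(x)\in Q$.

*The geodesic.* At $x_0\in P_0$ we have $T_\gamma(x_0)=x_0$ and $DT_\gamma=I$. So (4) reads $x(t)=T_\eta(y)$, with $y=x_0-\mu^2tc$. Write $r(y)=\sum s_iq_i$, and let $z=z_0+z_1$ with $z_0\in P_0$ and $z_1\in Q$. We have $\langle r(y),z_0-\pi(y)\rangle\le0$. By Lemma 3.1, $\langle r(y),z_1\rangle\le\langle r(y),p_{F_n}\rangle=\sum|q_i|^2s_i$. Hence

$$\langle r(y),z-x(t)\rangle\le\sum_i|q_i|^2s_ie^{-s_i}\le\rho(Q)^2.$$

Since $-\mu^2tc=r(y)+(\pi(y)-x_0)$, we obtain $\mu^2t\,(f(x(t))-f(z))\le\rho(Q)^2+(\operatorname{diam}P)^2$. ■

For the cube the parameter $\nu(Q)$ is $n$, and for the $\ell_1$-ball it is $n(n-1)$. When $P=Q$, the geodesic from $0$ can be computed directly from the inequalities that define $Q$.

**ALGORITHM (one geodesic step)**

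1. Set $F=Q$ and $w=-c$.
2. While $w\ne0$, find $\sigma>0$ such that $p_F+w/\sigma$ lies on the relative boundary of $F$. Let $G$ be the face that has this point in its relative interior. Record the pair $(\sigma,\,p_G-p_F)$, then replace $w$ by $w-\sigma(p_G-p_F)$ and $F$ by $G$.
3. If $(\sigma_j,r_j)$ are the recorded pairs, set $x(t)=\sum_j(1-e^{-\mu^2\sigma_jt})\,r_j$.

Step 2 finds the chain of $-c$ with at most $n$ ratio tests and $n$ orthogonal projections. The geodesic converges to $p_F$, where $F$ is the last face found. By Lemma 3.1 this is the optimal face.

Theorems 2.1 and 4.1, with Example 1, settle the planar case without any tameness hypothesis.

**Corollary 4.1** *For $n=2$ the following are equivalent: $P$ is a polygon; $\Omega$ has a barrier of nonnegative curvature; $\Omega$ has a flat barrier with a one-step point.*

## 5 Analysis of flat barriers at infinity

Let $\varphi$ be a flat $\nu$-barrier, so that $P$ is a polytope. Take any point of $\Omega$ as the origin and $D^2\varphi(0)$ as the inner product. Normalize $u$ by $u(0)=0$ and $Du(0)=I$.

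Choose points $b_F$ as in Section 3, and let $X=\eta[\,\cdot\,]:R^n\to\Omega$. This is a homeomorphism, given on each chamber by $X=\sum(1-e^{-s_i})d_i$. We begin with two lemmas, the first of which is a version of the theorem of [10].

**Lemma 5.1** *The map $X$ is bi-Lipschitz from Euclidean space to the barrier metric.*

**Proof.** Let $\ell$ range over affine functions that define the facets and are positive on $\Omega$. Then $\sigma_x(v)=\max_\ell|d\ell(v)|/\ell(x)$.

Fix a flag and put $t_i=e^{-s_i}$, $t_0=0$ and $t_{n+1}=1$. Let $j$ be the first index with $\ell(b_{F_j})=0$, or $j=n+1$ if there is none. Then

$$\ell(X)=\sum_{i<j}(t_{i+1}-t_i)\,\ell(b_{F_i}),$$

which is comparable to $t_j$. So $d\ell/\ell$ is a combination of the $ds_i$ with $i\le\min(j,n)$, and its coefficients are bounded. If $j\le n$, the coefficient of $ds_j$ is bounded away from zero.

Every $j\in\{1,\dots,n\}$ occurs, because some facet contains $F_j$ but not $F_{j-1}$. This gives a triangular system, so $\sigma_X(dX)$ is comparable to $|ds|$ on each chamber. Now apply (3). ■

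The second lemma expresses the classical link between flat Hessian metrics and the associativity equations (see [8]).

**Lemma 5.2** *There is a map $W$ from $\Omega$ to the symmetric matrices such that $W(0)=0$ and, almost everywhere, $d(Du)=dW\,Du$ and $\|dW(h)\|\le|h|_x$.*

**Proof.** Put $J=Du$ and $\omega=dJ\,J^{-1}$. Differentiating $J^TJ=D^2\varphi$ and using the symmetry of $D^2u$, we get $\langle\partial_k\partial_iu,\partial_ju\rangle=\frac12\partial_i\partial_j\partial_k\varphi$. Hence

$$\langle\omega(h)Jv,Jv'\rangle=\tfrac12D^3\varphi[h,v,v'].$$

So $\omega(h)$ is symmetric, and its norm is at most $|h|_x$ by (2).

Since $J$ is locally Lipschitz, $d\omega=\omega\wedge\omega$ in the sense of distributions. The left side takes symmetric values. The right side, being a commutator of symmetric matrices, takes skew values. Both therefore vanish, and $\omega$ has a primitive $W$. ■

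Put $U=u\circ X$, $V=W\circ X$ and $\Phi=\varphi\circ X$. These maps are Lipschitz on $R^n$, and $U$ is bi-Lipschitz. By the Arzelà–Ascoli theorem, there is a sequence $R_k\to+\infty$ such that, locally uniformly,

$$U(R_kw)/R_k\to L(w),\qquad V(R_kw)/R_k\to M(w).$$

The map $L$ is bi-Lipschitz, and it is onto by invariance of domain. The next lemma is the main step in the converse.

**Lemma 5.3** *If $\varphi$ is tame, then $L$ is linear on each chamber. For every flag, the vectors $q_i=Ld_i$ are pairwise orthogonal, $|q_i|\ge1$, and $\sum|q_i|^2\le\nu$.*

**Proof.** We work in the interior of a chamber, with coordinates $s$ and $\partial_i=\partial/\partial s_i$. Put $G_{ij}=\langle\partial_iU,\partial_jU\rangle=D^2\varphi[\partial_iX,\partial_jX]$. Since $\partial_j\partial_iX=-\delta_{ij}\partial_iX$, we have

$$\partial_j\partial_i\Phi=G_{ij}-\delta_{ij}\partial_i\Phi,\qquad\partial_j\partial_iU=(\partial_jV)\,\partial_iU-\delta_{ij}\partial_iU. \tag{8}$$

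All terms in (8) are bounded. For a function $Z$ on the chamber, write $Z^k(s)=Z(R_ks)$. If $Z$ and $\partial_jZ$ are bounded, then $(\partial_jZ)^k=R_k^{-1}\partial_j(Z^k)$ tends weakly to zero. This applies to the left sides of (8).

*Step 1: the limit metric.* By tameness, $G(Rs)$ has a limit $\overline G(s)$ as $R\to+\infty$, for every $s$. Clearly $\overline G(\lambda s)=\overline G(s)$ for $\lambda>0$. The first equation in (8) shows that $\overline G$ is diagonal, say with entries $a_i(s)$, and that $(\partial_i\Phi)^k\to a_i$ weakly. By (2), $\sum_i\partial_i\Phi\le(\nu\sum_{i,j}G_{ij})^{1/2}$. Passing to the limit gives $\sum a_i\le\nu$.

Let $B$ and $\overline B$ be the matrices with columns $\partial_iU$ and $\partial_iL$. Then $B^k\to\overline B$ weakly, so $\overline B^T\overline B\le\overline G$ by convexity. Jacobian determinants are weakly continuous along uniformly Lipschitz sequences, and $\det B$ has constant sign on the chamber. Hence $(\det\overline B)^2=\det\overline G$, which forces $\overline B^T\overline B=\overline G$. The $L^2$ norms of $B^k$ on compact sets therefore converge to those of $\overline B$, and $B^k\to\overline B$ strongly.

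We may now pass to the limit in the second equation of (8). It gives $(\partial_jM)\partial_iL=\delta_{ij}\partial_iL$. The vectors $\partial_iL$ are orthogonal, so almost everywhere

$$\partial_iM=\Pi_i, \tag{9}$$

where $\Pi_i$ is the orthogonal projection onto the line spanned by $\partial_iL$. Lemma 5.2 gives $\|\partial_iV\|\le\sqrt{G_{ii}}$. In the limit this reads $1=\|\Pi_i\|\le\sqrt{a_i}$.

*Step 2: homogeneity up to rotation.* On every chamber, the maps $L$ and $L(\lambda\,\cdot)/\lambda$ induce the same metric $\overline G$. They thus differ by a bi-Lipschitz map of $R^n$ whose derivative is orthogonal almost everywhere, that is, by an isometry. So $L(\lambda w)=\lambda O_\lambda L(w)$ on $R^n$, with $O_\lambda$ orthogonal. The map $\lambda\mapsto O_\lambda$ is a continuous homomorphism, hence $O_\lambda=e^{A\log\lambda}$ with $A$ skew.

By (9) and $M(0)=0$, we also have $M(\lambda w)=\lambda O_\lambda M(w)O_\lambda^T$. Differentiating at $\lambda=1$ gives

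$$\sum_is_i\,\partial_iL=(I+A)L,\qquad\sum_is_i\Pi_i=M+AM-MA. \tag{10}$$

The right sides are Lipschitz, and the eigenvalues $s_i$ are distinct and positive inside the chamber. So the spectral projections $\Pi_i$ are locally Lipschitz there, and so are the vectors $\partial_iL=s_i^{-1}\Pi_i(I+A)L$. We write $\partial_iL=\sqrt{a_i}\,e_i$, where $(e_i)$ is a locally Lipschitz orthonormal frame.

*Step 3: there is no rotation.* Let $\mathbf 1=(1,\dots,1)$, the coordinate vector of the vertex $v=F_n$. Since $\sum\Pi_i=I$, equation (9) gives $M(s+T\mathbf 1)=M(s)+TI$ for $T\ge0$. Thus $\Pi_i$, and by continuity $e_i$, are constant along the rays $s+T\mathbf 1$.

Fix $s$, and let $K$ be the closed convex set $\{\sum h_ie_i(s);\ h_i\ge1\}$. Integrating along the ray, we get $(L(s+T\mathbf 1)-L(s))/T\in K$. On the other hand,

$$L(s+T\mathbf 1)/T=O_T\,L(\mathbf 1+s/T)=O_TL(v)+O(1/T).$$

So the distance from $O_TL(v)$ to $K$ tends to zero. The averages of $O_TL(v)$ with respect to $\log T$ converge to the orthogonal projection $z$ of $L(v)$ onto $\ker A$. Hence $z\in K$. Since $Az=0$, equation (10) gives

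$$\langle z,L(s)\rangle=\langle z,(I+A)L(s)\rangle=\sum_is_i\sqrt{a_i}\,\langle z,e_i(s)\rangle\ge\sum_is_i.$$

The vector $z$ does not depend on $s$, so this inequality extends to the closed chamber. Applying it to all chambers, we see that $L(w)$ is never orthogonal to $\ker A$ for $w\ne0$. As $L$ is onto, $A=0$.

*Step 4: linearity.* Now (10) reads $Me_i=s_ie_i$. Differentiate this, and use $(dM)e_i=e_i\,ds_i$, which follows from (9). We obtain $(M-s_iI)\,de_i=0$. The eigenvalue is simple and $e_i$ is a unit vector, so $de_i=0$.

Consequently $\langle e_i,L\rangle$ depends only on $s_i$. It is homogeneous of degree one, hence linear. So $a_i$ is constant and $q_i=\sqrt{a_i}\,e_i$. The two bounds were proved in Step 1. ■

**Theorem 5.1** *Let $\Omega$ carry a tame flat $\nu$-barrier $\varphi$. Then:*

*i) $P$ is combinatorially equivalent to a perfectly centered polytope $Q$ with $\nu(Q)\le\nu$;*

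*ii) if $x_0$ is a one-step point, then $Q$ can be chosen to have the normal fan of $P$ and to be perfectly centered for the inner product $D^2\varphi(x_0)$.*

**Proof.** By Lemmas 3.2 and 5.3, $Q=L(P)$ is perfectly centered and combinatorially equivalent to $P$. Moreover $\mu(Q)\ge1$ and $\rho(Q)^2\le\nu$. This proves i).

For ii), take $x_0$ as the origin. Let $w=L(y)$, where $y$ is interior to a chamber whose flag ends at the vertex $v$. By (4), the steepest descent geodesic for $c=-w$ is $x(t)=u^{-1}(tw)$. The maps $U(R_k\,\cdot)/R_k$ are uniformly bi-Lipschitz and converge to $L$. Hence $y_k=U^{-1}(R_kw)/R_k$ tends to $y$, and

$$x(R_k)=X(R_ky_k)\to v.$$

Since $x_0$ is a one-step point, $v$ maximizes $\langle w,\cdot\rangle$ on $P$.

By Lemma 3.1, such vectors $w$ are dense in the normal cone of $Q$ at $L(v)$. This cone is therefore contained in the normal cone of $P$ at $v$. Both families of cones tile $R^n$, so they coincide. ■

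Together with Theorem 4.1, this gives the classification.

**Corollary 5.1** *i) A bounded convex region has a tame flat barrier with a one-step point if and only if it is the interior of a centerable polytope.*

*ii) A combinatorial type has a realization with a tame flat barrier if and only if it has a perfectly centered realization. The infimum of the parameters of all such barriers equals the infimum of $\nu(Q)$ over the perfectly centered realizations $Q$.*

**Corollary 5.2** *i) Every combinatorial type of $3$-polytope has a realization with a tame flat barrier and a one-step point. For each $n\ge4$, there is a type of $n$-polytope none of whose realizations has a tame flat barrier.*

*ii) Among all $m$-gons, the least parameter of a tame flat barrier is $4$ for $m=3$, and $1/\sin^2(\pi/m)$ for $m\ge4$.*

**Proof.** The first assertion follows from Example 4. Dobbins [15] constructed a combinatorial type of $4$-polytope that has no antiprism. By Broadie's theorem [13], this type has no perfectly centered realization. Faces of perfectly centered polytopes are perfectly centered about their feet, so the same holds for its products with cubes. This proves i).

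A perfectly centered $m$-gon splits into $2m$ right triangles, whose angles at $0$ add up to $2\pi$. One of these angles is at most $\pi/m$, and one is at least $\pi/m$. Hence $\mu/\rho\le\min\{\sin(\pi/m),\cos(\pi/m)\}$, with equality for the regular $m$-gon. ■

By contrast, every bounded convex region in $R^n$ has an $n$-barrier if no condition is placed on the curvature [21].

Our last result shows that the restriction to special starting points cannot be avoided. It does not assume tameness.

**Theorem 5.2** *The region $\Omega$ has a flat barrier for which every point is a one-step point if and only if $P$ is a parallelepiped.*

**Proof.** On a cube, the logarithmic barrier is separable, hence flat. Along (4), each coordinate with $c_i\ne0$ runs to its optimal endpoint.

Conversely, keep the normalization $Du(0)=I$, and let $N_v$ be the normal cone of $P$ at a vertex $v$. For $w\in\operatorname{int}N_v$, the geodesic from $x$ with direction $Du(x)^{-T}w$ in the coordinates $u$ converges to $v$. Parallel geodesics stay at bounded distance, and by (3) each $\log\ell$ is $1$-Lipschitz. So every geodesic with this direction converges to $v$.

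Comparing with the geodesics from $0$, we see that $Du(x)^{-T}(\operatorname{int}N_v)$ misses the interior of every other maximal normal cone. Hence $Du(x)^{-T}N_v=N_v$ for all $v$. Every facet normal $a$ is then an eigenvector:

$$Du(x)^Ta=\lambda_a(x)\,a.$$

Thus $\langle a,u\rangle$ and $\lambda_a$ are functions of $\langle a,x\rangle$ alone.

Choose a basis $a_1,\dots,a_n$ of facet normals. Suppose that some facet normal has two nonzero coordinates in this basis, say the first two. Then $\lambda_{a_1}=\lambda_{a_2}$. This function depends only on $\langle a_1,x\rangle$ and also only on $\langle a_2,x\rangle$, so it is constant. Then $\langle a_1,u\rangle$ is bounded on $\Omega$, which is impossible since $u$ is onto. So every facet normal is parallel to some $a_i$, and $P$ is a parallelepiped. ■

## 6 Conclusions

The conditions envisaged in [1] were zero curvature, explicit geodesics and a single iteration. Among tame self-concordant barriers, they hold from some starting point exactly on the centerable polytopes. This class is much larger than that of parallelepipeds, but it is still special: on a perfectly centered polytope, $n$ ratio tests solve every linear program. We therefore obtain no new complexity bound for general linear programming.

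We do not know whether tameness can be dropped from Theorem 5.1, which regions have flat barriers of class $C^3$, or whether every polytope of dimension at least three has a barrier of nonnegative curvature.
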